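# The Price of Projection in Disjunctive Benders Decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Disjunctive Benders decomposition generates disjunctive cuts in the space of the master problem. We ask whether such cuts can always match those of the extensive formulation with polynomial overhead, and show that they cannot. We construct metric facility location instances with $2n$ facilities and $6n$ customers whose extensive formulation is solved by $7n/2$ lift-and-project cuts. Their Benders reformulation has only three optimality cuts per customer, yet certifying the optimal value in it takes $2^{\Omega(n)}$ disjunctive terms and tree leaves. The bound allows arbitrary disjunctions on the master's integer variables and cuts of any rank, and it survives when Lagrangian cuts are free. The instances are built from graphs, and the treewidth of the graph determines the exponent up to a constant factor. One more epigraph variable per customer removes the blow-up.

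## 1 Introduction

Benders decomposition (BD) projects out the continuous variables of a mixed-integer program. This preserves the linear programming (LP) bound, but leaves fewer variables in which to write cutting planes. Fang, Sin and Byeon [16] propose *disjunctive Benders decomposition*, which generates disjunctive cuts directly in the projected space. They prove that finitely many such cuts solve any mixed-binary linear program. On facility location benchmarks, their search trees are often comparable in size to those of the extensive formulation. This paper studies how much the projection can cost in the worst case.

### 1.1 Problem statement

The uncapacitated facility location problem (UFLP) with facilities $I$ and customers $J$ has the extensive formulation

$$
\min\Big\{c^\top x+\sum_{i,j}d_{ij}y_{ij}:\ \sum_{i}y_{ij}=1\ \ \forall j,\quad 0\le y_{ij}\le x_i\ \ \forall i,j,\quad x\in\{0,1\}^I\Big\}. \tag{EXT}
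$$

We take $d_{ij}\in\{1,2,3\}$ throughout. Such costs are metric: $d_{ij}\le d_{ij'}+d_{i'j'}+d_{i'j}$.

Let $S_j^k=\{i:d_{ij}\le k\}$ for $k=1,2$, and write $x(S)=\sum_{i\in S}x_i$. For $x\in[0,1]^I$ with $x(I)\ge1$, serving customer $j$ from the cheapest facilities first gives the subproblem value

$$
f_j(x)=1+\big(1-x(S_j^1)\big)^++\big(1-x(S_j^2)\big)^+. \tag{1.1}
$$

The Benders reformulation with one epigraph variable per customer, used in [16, 17], is

$$
\min\Big\{c^\top x+\sum_j t_j:\ (x,t)\in\mathcal P,\ x\in\{0,1\}^I\Big\}. \tag{BR}
$$

Here $\mathcal P$ is defined by $0\le x\le1$, $x(I)\ge1$ and

$$
t_j\ge1,\qquad t_j\ge2-x(S_j^1),\qquad t_j\ge3-x(S_j^1)-x(S_j^2)\qquad\forall j\in J. \tag{1.2}
$$

This is a favorable case for BD. The polyhedron $\mathcal P$ has a short explicit description, and the two formulations have the same integer variables. They also give the same bound under any single disjunction on $x$, since convex hulls commute with projection. Our question is:

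> *If $m$ lift-and-project cuts close the gap of (EXT), do polynomially many disjunctive cuts and branchings, in $m$ and the instance size, close the gap of (BR)?*

### 1.2 Motivating example

At binary points, each nonlinear term of (1.1) is the product of the variables $1-x_i$ over a set of facilities. Suppose two customers pay $z_1z_2$ and $z_1(1-z_2)$, where $z$ is binary. The LP represents these costs by

$$
\eta\ge(z_1+z_2-1)^+,\qquad \eta'\ge(z_1-z_2)^+.
$$

Splitting on $z_2$ gives $\eta+\eta'\ge z_1$. This cut is tight at the true costs for every binary $z$, because the nonlinear terms cancel.

Now give the first customer a second cost level, so that it pays $z_1z_2+z_1z_2z_3$. The extensive formulation can still express the two terms separately, so it keeps the cut. The master problem sees only their sum $t$, and the inequality $t+\eta'\ge z_1$ is slack at $z=(1,1,1)$.

To make it tight, we must add a customer that cancels the cubic term. That customer may bring a second term of its own, and so on. In our instances this process spreads through an expander graph.

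### 1.3 Related literature

Bodur, Dash, Günlük and Luedtke [7] show that split cuts can be strictly stronger before the Benders projection than after it. Bodur, Dash and Günlük [6] show that every 0–1 mixed-integer set has an extended LP formulation with an integral split closure.

An exponential gap is known for the cropped cube. It has a compact extension in which $n$ lift-and-project cuts suffice, while its projection needs exponentially large proofs; see [6, 11]. That projection has $2^n$ facets, all of which are needed, so ordinary Benders cuts already account for the difficulty. The example does not apply to (BR).

For compact formulations, Dadush and Tiwari [11] and Dey and Shah [14] prove exponential lower bounds for general branching without cuts. Lower bounds that allow split cuts were obtained by interpolation by Dash [12] and by Gläser and Pfetsch [18]. The latter bound is $2^{\Omega(N^{1/6-\epsilon})}$ for $N$ variables. These results concern infeasible pure-integer systems and do not compare a formulation with its projection.

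### 1.4 Contributions

- *An exponential separation.* There are UFLP instances for which $7n/2$ lift-and-project cuts solve (EXT), while every optimality certificate for (BR) has size $2^{\Omega(n)}$ (Theorems 1 and 2). For these instances, (BR) has $O(n)$ variables, constraints and nonzeros. We know of no earlier $2^{\Omega(n)}$ bound for split cuts combined with branching on a formulation of this size.

- *A lower bound independent of the oracle.* The bound covers arbitrary multi-term disjunctions on $x$ and every normalization. It holds even if valid inequalities involving fewer than $n/2$ customers are free. It is also quantitative: a subexponential certificate of rank $\rho$ leaves a relative gap of $\Omega(1/\rho)$.

- *The governing parameter.* For the instance built from a graph of treewidth $k$, the smallest certificate has size between $2^{\Omega(k)}$ and $n2^{O(k)}$ (Theorem 3).

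### 1.5 Notation and preliminaries

We write $a^+=\max\{a,0\}$ for a number $a$. A *lift-and-project cut* [3] is an inequality that, for some $i$, is valid for the current relaxation both when $x_i=0$ and when $x_i=1$.

The graph $G=(V,E)$ is always simple, bipartite and 3-regular, with $n$ vertices and sides $V^+,V^-$. The closed neighborhood of a vertex or set is denoted by $N[\cdot]$, and $\delta(S)$ is the set of edges leaving $S$. We use three known facts.

**(F1)** For infinitely many $n$, there is such a graph with second eigenvalue at most $2\sqrt2$ [21]. By [1], it satisfies

$$
|\delta(S)|\ge |S|/12\qquad\text{whenever } |S|\le n/2. \tag{1.3}
$$

**(F2)** A *bramble* is a family of connected vertex sets, any two of which intersect or are joined by an edge. A graph of treewidth $k$ has a bramble such that no $k$ vertices meet all its sets [23].

**(F3)** If $X$ is a sum of independent random variables with values in $[0,1]$, then $\Pr[X<\mathbb EX/2]\le e^{-\mathbb EX/8}$ (the Chernoff bound).

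### 1.6 Organization of the paper

Section 2 defines certificates. Section 3 constructs the instances and solves their extensive formulation. Section 4 gives the lower bounds, Section 5 discusses their scope, and Section 6 concludes. The proofs are in Appendix A.

## 2 Certificates for the Benders reformulation

We count only the disjunctions that an algorithm uses. Finding them and solving LPs is free.

**Definition 1.** Fix a finite set of *initial inequalities* in $(x,t)$, by default those defining $\mathcal P$. A *certificate* is a finite sequence of *cuts*. Each cut consists of:

1. a linear inequality in $(x,t)$;
2. a face $F$ of $[0,1]^I$, called its *scope*;
3. a nonempty finite family of polyhedra in $\mathbb R^I$, called its *terms*, whose union contains all nonzero binary points of $F$.

For each term $R$, the inequality must be implied by $x\in R$ and a set of *premises*. A premise is an initial inequality or an earlier cut whose scope contains $R$.

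Initial inequalities have rank $0$. The *rank* of a cut is the least positive integer that exceeds the ranks of all its premises.

The certificate *proves the bound* $\beta$ if its last cut is $c^\top x+\sum_jt_j\ge\beta$, with scope $[0,1]^I$. Its rank is that of the last cut. Its *size* is the total number of terms, which is at least its rank.

**Remark 1 (Algorithms covered).** A branch-and-cut run with disjunctive cuts on $x$ gives a certificate whose last cut has the leaves of the tree as its terms. This applies to any branching on $x$ if the cuts are globally valid. If branching is on single variables, it also applies to locally valid cuts, whose scopes are the nodes. A run with $m$ split cuts and $L$ leaves gives size $2m+L$.

The definition therefore includes the exact, truncated, lifted and strengthened cuts of [16], with any reuse of earlier cuts. It also includes the mixed-integer rounding cuts of [8], the multi-term cuts of [9] and the Hamming disjunctions of [15]. Certificates for the single-cut reformulation are included by substituting $t=\sum_jt_j$.

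## 3 A family of facility location instances

### 3.1 Construction

We define an instance $\mathrm{UFLP}(G)$. Each vertex $v$ has two facilities, $v^+$ and $v^-$. Facility $v^+$ has opening cost $9$ if $v\in V^+$. All other opening costs are $6$.

Let $v^*=v^+$ for $v\in V^+$, and $v^*=v^-$ for $v\in V^-$. Let $v^\circ$ be the other facility of $v$.

Order the neighbors of $v$ as $v_1,v_2,v_3$. Vertex $v$ has six customers. Each pays $1$ on $S_j^1$, $2$ on $S_j^2\setminus S_j^1$, and $3$ elsewhere.

| customer $j$ | $S_j^1$ | $S_j^2$ |
|---|---|---|
| $(v,v_1)$ | $\{v^+,v_1^*\}$ | $\{v^+,v_1^*,v_2^*,v_3^*\}$ |
| $(v,v_2)$ | $\{v^+,v_2^*\}$ | $\{v^+,v_1^\circ,v_2^*,v_3^*\}$ |
| $(v,v_3)$ | $\{v^+,v_2^\circ,v_3^*\}$ | $I$ |
| three identical *guards* | $\{v^+,v^-\}$ | $\{v^+,v^-\}$ |

When $S_j^2=I$, the third inequality in (1.2) is redundant. So $\mathcal P$ has a description with $O(n)$ nonzeros.

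For $z\in\{0,1\}^V$, define $x(z)$ by $x_{v^+}=1-z_v$ and $x_{v^-}=z_v$. Let

$$
p(z)=\big(x(z),\,(f_j(x(z)))_{j\in J}\big)
$$

be the corresponding feasible point of (BR). Let $\ell_v=1-x_{v^*}(z)$, so that $\ell_v=z_v$ on $V^+$ and $\ell_v=1-z_v$ on $V^-$. The next proposition uses the pseudo-Boolean form of UFLP due to Hammer [20].

**Proposition 1.** *At $x(z)$ every guard pays $1$. For every $w\in\mathbb R^J$ and $v\in V$,*

$$
\begin{aligned}
\sum_{k=1}^3 w_{v,v_k}\big(f_{v,v_k}(x(z))-1\big)
=z_v\Big[\sum_{k=1}^3w_{v,v_k}\ell_{v_k}
&+(w_{v,v_2}-w_{v,v_3})\,\ell_{v_2}\ell_{v_3}\\
&+(w_{v,v_1}-w_{v,v_2})\,\ell_{v_1}\ell_{v_2}\ell_{v_3}\Big].
\end{aligned}
\tag{3.1}
$$

*Every point $p(z)$ has objective value $\mathrm{OPT}:=27n/2$.*

### 3.2 Solving the extensive formulation

The *level formulation* [10] replaces $t_j$ by $1+\eta_j^1+\eta_j^2$, where

$$
\eta_j^k\ge0,\qquad \eta_j^k\ge1-x(S_j^k)\qquad(k=1,2). \tag{3.2}
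$$

It has one more epigraph variable per customer than (BR).

**Theorem 1.** *For every $G$, adding $7n/2$ lift-and-project cuts in three rounds raises the LP bound of (EXT) to $\mathrm{OPT}$. The same holds for the level formulation. In particular, all points $p(z)$ are optimal.*

## 4 Lower bounds for the Benders reformulation

An inequality whose $t$-coefficients vary across many edges of $G$ is slack at almost all optimal solutions. We use this to choose one optimal solution that is typical for every term of a small certificate. At that solution, an induction bounds the median $t$-coefficient of each cut in terms of its slack. The objective has median coefficient $1$, so the last cut cannot be tight.

The counting step is a form of bottleneck counting [19]. The use of expanders and treewidth parallels lower bounds for Tseitin formulas [13, 24].

### 4.1 Slack functions

A *slack function with weight* $w\in\mathbb R^J$ is a function $s:\{0,1\}^V\to\mathbb R_{\ge0}$ such that $s(z)-\sum_jw_jf_j(x(z))$ is affine in $z$. For example, the slack at $p(z)$ of a valid inequality $a_0+a^\top x+w^\top t\ge0$ is such a function.

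Define $\bar w\in\mathbb R^V$ by $\bar w_v=w_{v,v_2}$. For an edge $e=uv$, let $D_e=N[u]\cup N[v]$, a set of six vertices.

**Proposition 2.** *Let $s$ be a slack function with weight $w$, and let $e=uv\in E$. Fix the variables outside $D_e$, and let $\varphi$ be the resulting function minus its minimum. Then*

$$
|\bar w_u-\bar w_v|\le3\sum_{\xi\in\{0,1\}^{D_e}}\varphi(\xi).
$$

Put $\kappa=10^{-7}$. We have not tried to optimize any constant.

**Proposition 3.** *Let $s^1,\dots,s^m$ be slack functions with weights $w^1,\dots,w^m$, and put*

$$
o_{uv}=\sum_{h=1}^m|\bar w^h_u-\bar w^h_v|\qquad(uv\in E).
$$

*Let $1\le b\le|E|$, and let $B$ consist of $b$ edges with the largest values $o_e$. Then all but an $e^{-\kappa b}$ fraction of the points $z\in\{0,1\}^V$ satisfy*

$$
\sum_{h=1}^m s^h(z)\ge\kappa\sum_{e\in E\setminus B}o_e. \tag{4.1}
$$

The absolute values are taken before summing over $h$. Thus variation in the premises of a cut produces slack even if it cancels in the cut itself.

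### 4.2 From slack to bounds

For $\omega\in\mathbb R^V$ and $B\subseteq E$, let $\operatorname{var}_B(\omega)=\sum_{uv\in E\setminus B}|\omega_u-\omega_v|$.

**Definition 2.** Let $1\le b\le|E|$ be an integer and let $K>0$. A *$(b,K)$-median* is a function $\operatorname{med}:\mathbb R^V\to\mathbb R$ such that $\operatorname{med}(\mathbf 1)=1$, $\operatorname{med}(\lambda\omega)=\lambda\operatorname{med}(\omega)$ for $\lambda\ge0$, and

$$
\operatorname{med}\Big(\sum_h\omega^h\Big)\le\sum_h\operatorname{med}(\omega^h)+K\sum_h\operatorname{var}_B(\omega^h) \tag{4.2}
$$

for all finite families $(\omega^h)$ and all $B\subseteq E$ with $|B|\le b$.

**Proposition 4.** *Let $\operatorname{med}$ be a $(b,K)$-median. Suppose that every initial inequality $a_0+a^\top x+w^\top t\ge0$ holds at all points $p(z)$ and has $\operatorname{med}(\bar w)\le0$. Consider a certificate of rank $\rho$ that proves the bound $\beta$.*

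*(i) If its size is less than $e^{\kappa b}$, then $\beta\le\mathrm{OPT}-\kappa/(K\rho)$.*

*(ii) If $\beta=\mathrm{OPT}$ and every cut has at most two terms, then $\rho\ge\kappa b$.*

### 4.3 Expanders

On an expander, the ordinary median satisfies Definition 2 with $b=\Omega(n)$ and $K=O(1/n)$. This gives the main result. Put $\epsilon_0=10^{-11}$.

**Theorem 2.** *Let $G$ satisfy (1.3), with $n\ge288$. Take as initial inequalities those of $\mathcal P$, together with any finite set of inequalities $a_0+a^\top x+w^\top t\ge0$ that hold at all optimal solutions and in which $w$ has fewer than $n/2$ positive entries.*

*(i) A certificate of size at most $e^{\epsilon_0n}$ and rank $\rho$ proves no bound above*

$$
\Big(1-\frac{\epsilon_0}{\rho}\Big)\mathrm{OPT}.
$$

*(ii) A certificate that proves $\mathrm{OPT}$ with at most two terms per cut has rank at least $\epsilon_0n$, whatever its size.*

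Since rank is at most size, (F1) and Theorems 1 and 2 answer our question.

**Corollary 1.** *For infinitely many $n$, there is a metric UFLP instance with $2n$ facilities and $6n$ customers for which $7n/2$ lift-and-project cuts close the gap of (EXT), while every certificate for (BR) proving the bound $(1-\varepsilon)\mathrm{OPT}$ has size at least*

$$
\min\{e^{\epsilon_0n},\ \epsilon_0/\varepsilon\}.
$$

*In particular, proving the bound $\mathrm{OPT}$ takes size at least $e^{\epsilon_0n}$.*

### 4.4 Treewidth

For a general graph, a bramble takes the place of expansion. Dynamic programming gives a corresponding upper bound.

**Theorem 3.** *Let $G$ have treewidth $k\ge4$.*

*(i) Every certificate proving the bound $\mathrm{OPT}$ from $\mathcal P$ has size at least $e^{\kappa\lfloor k/2\rfloor}$.*

*(ii) At most $n2^{8k+8}$ lift-and-project cuts raise the LP bound of (BR) to $\mathrm{OPT}$.*

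Thus a family of instances $\mathrm{UFLP}(G)$ has polynomial-size certificates in (BR) exactly when its treewidth is $O(\log n)$. In (EXT), linearly many cuts suffice for every graph.

## 5 Discussion

**Other ways to strengthen the master problem.** Lagrangian cuts [22] and per-scenario cut-and-project cuts [7] involve one epigraph variable each, so they are free in Theorem 2. So is a full description of the mixed-integer hull of every group of fewer than $n/2$ customers. The cutoff $c^\top x+\sum_jt_j\le\mathrm{OPT}$ is free as well. Combining these tools with disjunctive Benders cuts does not avoid the lower bound.

**Choice of epigraph variables.** Formulation (BR) already has one variable for each independent block of the subproblem. Theorem 1 shows that this can be too coarse. Splitting each value function into its two convex summands leaves the LP bound unchanged, but reduces the certificate size on our instances from exponential to linear. We do not claim that the level formulation matches (EXT) on every instance.

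**Limits of the result.** The bounds are asymptotic, and they do not conflict with the experiments in [16]. The exponential bound concerns exact optimality or an exponentially small tolerance. For larger tolerances, including those obtained by rounding up an integral objective, we prove only the tradeoff in Theorem 2(i).

The model also excludes disjunctions involving $t$, cuts derived from a cutoff strictly below the optimum, and local cuts under general branching.

Outside UFLP, a weaker separation holds with no dependence on tolerances, and with local split cuts under general split branching. It follows from [18] by a short construction.

**Proposition 5.** *There are infeasible mixed-binary systems of size $L$ that are refuted by $O(L)$ lift-and-project cuts, although every branch-and-cut refutation of their Benders master problem with split disjunctions and rational split cuts, local or global, has size $2^{L^{\Omega(1)}}$.*

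## 6 Conclusions

The Benders projection can increase the number of disjunctive cuts from linear to exponential, even when the reformulation has a linear-size description. On the instances studied here, treewidth governs the increase, and a finer choice of epigraph variables removes it. Two questions remain open: whether exponential size is needed on these instances at a fixed relative tolerance, and whether the level formulation can always simulate (EXT) with polynomial overhead.

## References

[1] N. Alon and V. D. Milman. $\lambda_1$, isoperimetric inequalities for graphs, and superconcentrators. *J. Combin. Theory Ser. B* 38, 1985.

[2] A. Bagchi, A. Bhargava, A. Chaudhary, D. Eppstein and C. Scheideler. The effect of faults on network expansion. *Theory Comput. Syst.* 39, 2006.

[3] E. Balas, S. Ceria and G. Cornuéjols. A lift-and-project cutting plane algorithm for mixed 0–1 programs. *Math. Program.* 58, 1993.

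[4] A. Basu, M. Conforti, M. Di Summa and H. Jiang. Complexity of branch-and-bound and cutting planes in mixed-integer optimization, I and II. arXiv:2003.05023 and arXiv:2011.05474.

[5] U. Bertelè and F. Brioschi. *Nonserial Dynamic Programming*. Academic Press, 1972.

[6] M. Bodur, S. Dash and O. Günlük. Cutting planes from extended LP formulations. *Math. Program.* 161, 2017.

[7] M. Bodur, S. Dash, O. Günlük and J. Luedtke. Strengthened Benders cuts for stochastic integer programs with continuous recourse. *INFORMS J. Comput.* 29, 2017.

[8] M. Bodur and J. Luedtke. Mixed-integer rounding enhanced Benders decomposition for multiclass service-system staffing and scheduling with arrival rate uncertainty. *Management Sci.* 63, 2017.

[9] R. Chen and J. Luedtke. Sparse multi-term disjunctive cuts for the epigraph of a function of binary variables. *IPCO*, 2022.

[10] G. Cornuéjols, G. L. Nemhauser and L. A. Wolsey. A canonical representation of simple plant location problems and its applications. *SIAM J. Algebraic Discrete Methods* 1, 1980.

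[11] D. Dadush and S. Tiwari. On the complexity of branching proofs. *CCC*, 2020.

[12] S. Dash. On the complexity of cutting-plane proofs using split cuts. *Oper. Res. Lett.* 38, 2010.

[13] A. de Colnet and S. Mengel. Characterizing Tseitin-formulas with short regular resolution refutations. *SAT*, 2021.

[14] S. S. Dey and P. Shah. Lower bound on size of branch-and-bound trees for solving lot-sizing problem. arXiv:2112.03965.

[15] K. Fang, G. Byeon and H. Yang. Integral-valid cuts for Benders decomposition via Hamming disjunctions. arXiv:2612.38359.

[16] K. Fang, I. Sin and G. Byeon. Disjunctive Benders decomposition. arXiv:2506.03561.

[17] M. Fischetti, I. Ljubić and M. Sinnl. Redesigning Benders decomposition for large-scale facility location. *Management Sci.* 63, 2017.

[18] M. Gläser and M. E. Pfetsch. Sub-exponential lower bounds for branch-and-bound with general disjunctions via interpolation. arXiv:2308.04320.

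[19] A. Haken. The intractability of resolution. *Theoret. Comput. Sci.* 39, 1985.

[20] P. L. Hammer. Plant location: a pseudo-Boolean approach. *Israel J. Technol.* 6, 1968.

[21] A. W. Marcus, D. A. Spielman and N. Srivastava. Interlacing families I: bipartite Ramanujan graphs of all degrees. *Ann. of Math.* 182, 2015.

[22] R. Rahmaniani, S. Ahmed, T. G. Crainic, M. Gendreau and W. Rei. The Benders dual decomposition method. *Oper. Res.* 68, 2020.

[23] P. D. Seymour and R. Thomas. Graph searching and a min-max theorem for tree-width. *J. Combin. Theory Ser. B* 58, 1993.

[24] A. Urquhart. Hard examples for resolution. *J. ACM* 34, 1987.

## Appendix A. Omitted proofs

### A.1 Proof of Proposition 1

Exactly one facility of each vertex is open, so every guard pays $1$. By (1.1), the other three customers of $v$ pay

$$
1+z_v(\ell_{v_1}+\ell_{v_1}\ell_{v_2}\ell_{v_3}),\qquad
1+z_v\big(\ell_{v_2}+(1-\ell_{v_1})\ell_{v_2}\ell_{v_3}\big),\qquad
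1+z_v(1-\ell_{v_2})\ell_{v_3}.
$$

Expanding gives (3.1).

With $w=\mathbf 1$, the total connection cost is $6n+\sum_{uv\in E}(z_v\ell_u+z_u\ell_v)$. For $u\in V^+$ and $v\in V^-$, the summand is $z_vz_u+z_u(1-z_v)=z_u$. So the connection cost is $6n+3\sum_{u\in V^+}z_u$.

The opening cost is $6n+3\sum_{u\in V^+}(1-z_u)$. Since $|V^+|=n/2$, the total is $27n/2$. ∎

### A.2 Proof of Theorem 1

In (EXT), put $\eta_j^k=1-\sum_{i\in S_j^k}y_{ij}$. These expressions satisfy (3.2), and customer $j$ pays $1+\eta_j^1+\eta_j^2$. We use no other property of $y$, so the proof covers both formulations.

Let $\gamma_v$ be the average of the six quantities $\eta_j^k$ belonging to the guards of $v$. Put $\pi_v=x_{v^+}+x_{v^-}-1+\gamma_v$. By (3.2),

$$
\pi_v\ge0,\qquad\pi_v\ge x_{v^+}+x_{v^-}-1.
$$

The objective equals

$$
12n+6\sum_v\pi_v+3\sum_{u\in V^+}x_{u^+}+\sum_{j\text{ not a guard}}(\eta_j^1+\eta_j^2). \tag{A.1}
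$$

All cuts come from one rule. Let $i,i'$ be the two facilities of a vertex $u$. Let $\phi,\psi,\lambda$ be affine functions for which the current relaxation implies

$$
\phi\ge(\lambda-x_i)^+,\qquad\psi\ge(\lambda-x_{i'})^+.
$$

Then $\phi+\psi+\pi_u\ge\lambda$ is a lift-and-project cut. Indeed, if $x_i=0$, then $\phi\ge\lambda$. If $x_i=1$, then $\pi_u\ge x_{i'}$, so $\psi+\pi_u\ge\lambda$.

*Round 1.* For each $v$, apply the rule at $v_1$ to obtain

$$
\theta_v:=\eta^2_{v,v_1}+\eta^2_{v,v_2}+\pi_{v_1}\ \ge\ 1-x_{v^+}-x_{v_2^*}-x_{v_3^*}.
$$

*Round 2.* For each $v$, apply it at $v_2$ to obtain

$$
\mu_{v,v_3}:=\theta_v+\eta^1_{v,v_3}+\pi_{v_2}\ \ge\ 1-x_{v^+}-x_{v_3^*}.
$$

Put $\mu_{v,v_k}=\eta^1_{v,v_k}$ for $k=1,2$. Now $\mu_{v,u}\ge(1-x_{v^+}-x_{u^*})^+$ for every ordered pair of adjacent vertices.

*Round 3.* For each edge $uv$ with $u\in V^+$ and $v\in V^-$, apply the rule at $v$ with $\lambda=1-x_{u^+}$. This gives

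$$
\mu_{v,u}+\mu_{u,v}+\pi_v+x_{u^+}\ge1. \tag{A.2}
$$

Sum (A.2) over the $3n/2$ edges and expand the quantities $\mu$ and $\theta$. Each non-guard $\eta_j^k$ occurs at most once, and each $x_{u^+}$ with $u\in V^+$ occurs three times. Each $\pi_v$ occurs at most six times: at most once per neighbor in rounds 1 and 2, and at most once per incident edge in round 3.

Hence (A.1) is at least $12n+3n/2=\mathrm{OPT}$. We used $n+n+3n/2$ cuts. ∎

### A.3 Proof of Proposition 2

The function $s$ is an affine function plus the sum, over $a\in V$, of the expression (3.1) for $a$. Call this expression the *star of $a$*. It depends only on the variables in $N[a]$.

For $S\subseteq D_e$ with $|S|\ge2$, fix the variables in $D_e\setminus S$ and take the alternating sum of $\varphi$ over the remaining $2^{|S|}$ points. Since $\varphi\ge0$, this sum has absolute value at most $\Sigma:=\sum_\xi\varphi(\xi)$. Affine functions contribute zero to it, as does any function that is independent of some variable in $S$.

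Since $G$ is bipartite, $N[v]$ is the only closed neighborhood containing $\{v,v_2,v_3\}$. So (3.1) gives the following values.

- For $S=N[v]$, the alternating sum is $\pm(w_{v,v_1}-w_{v,v_2})$.
- For $S=\{v,v_2,v_3\}$ with $\ell_{v_1}=0$, it is $\pm(w_{v,v_2}-w_{v,v_3})$.

Therefore $|w_{v,u}-\bar w_v|\le\Sigma$. In the same way, $|w_{u,v}-\bar w_u|\le\Sigma$.

Finally, take $S=\{u,v\}$ and set $\ell_a=0$ for the other four vertices of $D_e$. Only the stars of $u$ and $v$ depend on both variables. They reduce to $w_{u,v}z_u\ell_v+w_{v,u}z_v\ell_u$.

Since $u$ and $v$ lie on opposite sides, the alternating sum is $\pm(w_{u,v}-w_{v,u})$. So $|w_{u,v}-w_{v,u}|\le\Sigma$, and the triangle inequality completes the proof. ∎

### A.4 Proof of Proposition 3

Let $\tau=\min_{e\in B}o_e$. If $\tau=0$, the right side of (4.1) is zero and there is nothing to prove. Otherwise put $a_e=\min\{1,o_e/\tau\}$ and

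$$
A=\sum_{e\in E}a_e=b+\frac1\tau\sum_{e\notin B}o_e.
$$

Say that two edges $e,e'$ *conflict* if some closed neighborhood of a vertex meets both $D_e$ and $D_{e'}$. In that case $e'$ has an endpoint within distance $4$ of an endpoint of $e$. So each edge conflicts with at most $4(1+2+4+8+16)=124$ others. By greedy coloring, there is a conflict-free set $H\subseteq E$ with $\sum_{e\in H}a_e\ge A/125$.

The sets $D_e$ for $e\in H$ are disjoint. Fix all variables outside them. Each star now depends on at most one of these sets, so

$$
s^h(z)=\sigma^h+\sum_{e\in H}\varphi^h_e(z_{D_e}),\qquad\min\varphi_e^h=0.
$$

The constant $\sigma^h$ is a value of $s^h$, so it is nonnegative.

Proposition 2 gives $\sum_\xi\sum_h\varphi_e^h(\xi)\ge o_e/3$. Hence one of the $64$ patterns, say $\xi_e$, satisfies

$$
\sum_h\varphi_e^h(\xi_e)\ge\frac{o_e}{192}\ge\frac{\tau a_e}{192}.
$$

It follows that

$$
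\sum_hs^h(z)\ge\frac{\tau X}{192},\qquad\text{where } X=\sum_{e\in H}a_e\,\mathbb 1[z_{D_e}=\xi_e].
$$

Choose the unfixed variables uniformly at random. The summands of $X$ are independent and lie in $[0,1]$, and $\mathbb EX\ge A/8000\ge b/8000$. By (F3), $X\ge A/16000$ except with probability at most $e^{-b/64000}\le e^{-\kappa b}$. When $X\ge A/16000$,

$$
\sum_hs^h(z)\ge\frac{\tau A}{192\cdot16000}\ge\kappa\sum_{e\notin B}o_e.
$$

The probability bound holds for every fixing of the other variables, which proves the claim. ∎

### A.5 Proof of Proposition 4

Write the initial inequalities and the cuts as $g_h(x,t)\ge0$, with $t$-coefficients $w^h$ and ranks $\rho_h$. Give the initial inequalities the scope $[0,1]^I$.

*Slack functions.* We have $g_h(p(z))\ge0$ whenever $x(z)$ lies in the scope of $g_h$. For a cut this follows by induction: $x(z)$ lies in one of its terms, and hence in the scopes of that term's premises.

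The $\ell_1$-distance to a face of the cube is affine on the cube. Define $s_h(z)$ as $g_h(p(z))$ plus a large multiple of the distance from $x(z)$ to the scope. Then $s_h$ is a slack function with weight $w^h$. It equals $g_h(p(z))$ whenever $x(z)$ lies in the scope.

*Multipliers.* Consider a cut $g_k$ and a term $R$ containing some $x(z)$. The premises together with $x\in R$ form a feasible system, since $p(z)$ satisfies them. By Farkas' lemma,

$$
g_k(x,t)=\sum_h\lambda_hg_h(x,t)+r(x),
$$

where the sum runs over the premises, $\lambda\ge0$, and $r$ is affine and nonnegative on $R$. Fix one such representation for each pair $(k,R)$. Since $r$ does not involve $t$,

$$
w^k=\sum_h\lambda_hw^h,\qquad s_k(z)\ge\sum_h\lambda_hs_h(z)\quad\text{whenever }x(z)\in R. \tag{A.3}
$$

Apply Proposition 3 to the functions $\lambda_hs_h$, and then apply (4.2) with the resulting set $B$. For all but an $e^{-\kappa b}$ fraction of the points $z$, we obtain

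$$
\operatorname{med}(\bar w^k)\le\sum_h\lambda_h\operatorname{med}(\bar w^h)+\frac K\kappa\sum_h\lambda_hs_h(z). \tag{A.4}
$$

*Part (i).* There are fewer than $e^{\kappa b}$ pairs $(k,R)$, so some $z^*$ satisfies (A.4) for all of them. We claim that every $g_k$ whose scope contains $x(z^*)$ satisfies

$$
\operatorname{med}(\bar w^k)\le\frac K\kappa\,\rho_k\,s_k(z^*). \tag{A.5}
$$

For initial inequalities this is the hypothesis. For a cut, choose a term containing $x(z^*)$. Its premises have rank at most $\rho_k-1$, and their scopes contain $x(z^*)$. By (A.4), induction and (A.3),

$$
\operatorname{med}(\bar w^k)\le\frac K\kappa\big((\rho_k-1)+1\big)\sum_h\lambda_hs_h(z^*)\le\frac K\kappa\,\rho_k\,s_k(z^*).
$$

The last cut has weight $\mathbf 1$ and slack $\mathrm{OPT}-\beta$. So (A.5) gives $1\le(K\rho/\kappa)(\mathrm{OPT}-\beta)$.

*Part (ii).* Suppose that $\rho<\kappa b$, so that $2^{-\rho}>e^{-\kappa b}$. We maintain an inequality $g_k$ and a set $Z\subseteq\{0,1\}^V$ with two properties:

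- $\operatorname{med}(\bar w^k)>0$;
- for every $z\in Z$, the point $x(z)$ lies in the scope of $g_k$ and $s_k(z)=0$.

Start with the last cut and $Z=\{0,1\}^V$.

Since its median is positive, $g_k$ is a cut. One of its terms contains $x(z)$ for at least half of the points of $Z$. Restrict $Z$ to those points. By (A.3), every premise of this term with $\lambda_h>0$ has zero slack on $Z$.

During the first $\rho$ steps, $Z$ has density at least $2^{-\rho}$, so it contains a point satisfying (A.4). Hence some premise with $\lambda_h>0$ has positive median. Move to that premise.

The rank drops at each step. Within $\rho$ steps we reach an initial inequality with positive median, a contradiction. ∎

### A.6 Proof of Theorem 2

Let $\operatorname{med}(\omega)$ be the $(n/2)$-th largest entry of $\omega$. It is at most zero if fewer than $n/2$ entries are positive. The points $p(z)$ are optimal by Theorem 1, so the initial inequalities satisfy the hypothesis of Proposition 4.

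We show that $\operatorname{med}$ is a $(b,K)$-median with $b=\lfloor n/288\rfloor$ and $K=288/n$. Only (4.2) needs proof. Fix $B$ with $|B|\le b$. We first use a standard pruning argument for expanders; compare [2].

By (1.3), applied to $S$ or to its complement, $|\delta(S)|\ge|S|/36$ whenever $|S|\le3n/4$. Let $U$ be a largest set such that

$$
|U|\le3n/4,\qquad|\delta(U)\setminus B|\le|U|/72.
$$

The empty set qualifies, so $U$ exists. We have $|U|/36\le|U|/72+b$, and hence $|U|\le72b\le n/4$.

Put $W=V\setminus U$. Every nonempty $S\subseteq W$ with $|S|\le n/2$ is joined to $W\setminus S$ by at least $|S|/72$ edges outside $B$. Otherwise $U\cup S$ would contradict the choice of $U$.

For any $\omega$ and any $\theta\ge\operatorname{med}(\omega)$, the set $\{v\in W:\omega_v>\theta\}$ has at most $n/2$ elements. Apply the preceding bound to this set and integrate over $\theta$. This gives

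$$
\sum_{v\in W}\big(\omega_v-\operatorname{med}(\omega)\big)^+\le72\operatorname{var}_B(\omega). \tag{A.6}
$$

Now let $\omega=\sum_h\omega^h$. At least $n/2-|U|\ge n/4$ vertices $v\in W$ have $\omega_v\ge\operatorname{med}(\omega)$. For each of them,

$$
\operatorname{med}(\omega)-\sum_h\operatorname{med}(\omega^h)\le\sum_h\big(\omega_v^h-\operatorname{med}(\omega^h)\big)^+.
$$

Average over these vertices and apply (A.6) to each $\omega^h$. This proves (4.2) with $K=288/n$.

Finally, $n\ge288$ gives $\kappa b\ge\kappa n/576>\epsilon_0n$. Also $\kappa/K=\kappa\,\mathrm{OPT}/3888>\epsilon_0\mathrm{OPT}$. Both parts now follow from Proposition 4. ∎

### A.7 Proof of Theorem 3

*Part (i).* Take a bramble $\mathcal B$ as in (F2), and define

$$
\operatorname{med}(\omega)=\max_{X\in\mathcal B}\ \min_{v\in X}\omega_v.
$$

This function is positively homogeneous and equals $1$ at $\mathbf 1$.

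No member of $\mathcal B$ is a single vertex, because its closed neighborhood would meet all members and has only $4\le k$ vertices. So $\operatorname{med}(\omega)\le0$ if $\omega$ has at most one positive entry. This covers the inequalities of $\mathcal P$.

Let $|B|\le\lfloor k/2\rfloor$. Some $Y\in\mathcal B$ avoids all endpoints of the edges in $B$. Then $N[Y]$ is connected in $G-B$, and it meets every member of $\mathcal B$. Therefore, for every $\omega$,

$$
\operatorname{med}(\omega)\le\max_{N[Y]}\omega\le\min_{N[Y]}\omega+\operatorname{var}_B(\omega)\le\operatorname{med}(\omega)+\operatorname{var}_B(\omega).
$$

The maximum over $N[Y]$ is subadditive, so (4.2) holds with $K=1$. Now apply Proposition 4(i).

*Part (ii).* We carry out variable elimination [5] with cuts, lifting inequalities from faces as in [4]. We maintain a collection of triples $(T,S,\phi)$, where $T$ is a linear function of $(x,t)$ with nonnegative coefficients, $S\subseteq I$, and $\phi:\{0,1\}^S\to\mathbb R$. The invariant is

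$$
T(x,t)\ge\phi(x_S)\quad\text{at every point of the current relaxation with }x_S\text{ binary}. \tag{A.7}
$$

Start with $(c_ix_i,\{i\},c_ix_i)$ for each facility, and $(t_j,S_j^2,f_j)$ for each customer, where $f_j$ is given by (1.1). If $S_j^2=I$, use $S_j^1$ instead and omit the last term of (1.1).

The functions $T$ sum to the objective. The functions $\phi$ sum to the cost of $x$ at every nonzero binary $x$, and to $17n$ at $x=0$. So their sum has minimum $\mathrm{OPT}$.

To eliminate a facility $i$, replace the triples whose sets contain $i$ by the single triple

$$
T'=\sum T,\qquad S'=\Big(\bigcup S\Big)\setminus\{i\},\qquad\phi'=\min_{x_i\in\{0,1\}}\sum\phi.
$$

For each $\xi\in\{0,1\}^{S'}$, add the inequality

$$
T'(x,t)+M\|x_{S'}-\xi\|_1\ge\phi'(\xi), \tag{A.8}
$$

which is linear on the cube.

For large $M$, this is a lift-and-project cut. Each of the two restrictions $x_i=0$ and $x_i=1$ is empty or a pointed polyhedron, and the left side is bounded below on it. So it suffices to check the finitely many vertices. At a vertex with $x_{S'}=\xi$, (A.8) follows from (A.7). At every other vertex it holds once $M$ is large.

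The added cuts establish (A.7) for the new triple. Elimination preserves both the sum of the functions $T$ and the minimum of the sum of the functions $\phi$. When all facilities have been eliminated, summing (A.7) gives the LP bound $\mathrm{OPT}$.

It remains to count the cuts. In a tree decomposition of $G$ of width $k$, replace each vertex $v$ in each bag by the eight facilities of $N[v]$. The bags containing a given facility still form a subtree, since closed neighborhoods are connected. Every initial set $S$ lies in a bag, and each bag has at most $8(k+1)$ facilities.

Eliminating facilities from the leaves of this decomposition inward keeps $S'\cup\{i\}$ inside a bag. So $|S'|\le8k+7$ at each of the $2n$ steps, and at most $n2^{8k+8}$ cuts are added. ∎

### A.8 Proof of Proposition 5

For a formula in conjunctive normal form, regard each literal as the affine function $x_i$ or $1-x_i$. Its *clause system* consists of $0\le x\le1$ and $\sum_{l\in C}l(x)\ge1$ for each clause $C$.

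By [18, Theorem 7], there are unsatisfiable formulas of length $L$ whose clause systems need branch-and-bound trees of size $2^{L^{\Omega(1)}}$ under general split disjunctions. In a pure integer program, a rational split cut can be replaced by two branchings [4]: first on the cut, scaled to integer coefficients, and then on its split in the violating branch. So the same bound holds for branch-and-cut.

Take the clause system as the master problem, and add the continuous subproblem

$$
0\le y_C\le1-l(x)\quad\text{for all } C \text{ and } l\in C,\qquad\sum_Cy_C\ge1.
$$

For any $x\in[0,1]^n$, the choice $y_C=\prod_{l\in C}(1-l(x))$ is feasible. Indeed, $\sum_Cy_C$ is then the expected number of violated clauses under independent rounding of $x$, which is at least $1$. Hence the Benders projection is exactly the clause system, and the lower bound applies to it.

In the extensive formulation, let $C=\{l_1,\dots,l_m\}$. We derive

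$$
y_C\le\sum_{i>k}l_i(x)\qquad\text{for }k=0,1,\dots,m.
$$

For $k=0$, this follows from $y_C\le1$ and the clause inequality. For $k\ge1$, it is a lift-and-project cut: if $l_k=0$ it is the preceding inequality, and if $l_k=1$ then $y_C=0$.

After $\sum_C|C|\le L$ cuts, all $y_C$ are zero. This contradicts $\sum_Cy_C\ge1$. ∎
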